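\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}

\renewcommand{\P}{{\mathbb{P}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\leg}[2]{\left(\frac{#1}{#2}\right)}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the monotonicity of the sharp bounds beyond one standard deviation for the sum of independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sum $S_n$ of $n$ independent random signs and a fixed $\xi>0$, the probabilities
$$P_n=\P\{|S_n|\le\xi\sqrt n\}$$
oscillate in $n$. Hendriks and Van Zuijlen divided the values of $n$ into natural blocks and proved that for $\xi\le1$ the block minima of $P_n$ increase. They also gave three values $\xi>1$ for which this fails. We ask for which $\xi>1$ it remains true. We show that these values form an infinite sequence decreasing to $1$, that their squares are rational, that the largest one is $\sqrt{11/7}$, and that the number of them above $1+\delta$ has exact order
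$$\delta^{-3}\log^3(1/\delta)\qquad(\delta\downarrow0).$$
We also give a necessary and sufficient condition for the block minima to increase from some block on. The largest $\xi$ satisfying it is $\sqrt2$. The counting result rests on a connection with small quadratic residues and nonresidues.
\end{abstract}

\section{Introduction and results}

Let $\epsilon_1,\epsilon_2,\ldots$ be independent Rademacher random variables. A question of Tomaszewski, recorded in \cite{G}, asks whether $\P\{|\sum a_i\epsilon_i|\le1\}\ge1/2$ whenever $\sum a_i^2=1$. Keller and Klein \cite{KK} showed that the answer is yes. For equal weights finer information is available. Put
$$S_n:=\epsilon_1+\cdots+\epsilon_n,\qquad P_n:=\P\{|S_n|\le\xi\sqrt n\},$$
with $P_0=P_{-1}=1$, and for $k\ge1$ define, as in \cite{HZ},
$$n_k=2\left\lceil\frac{k^2/\xi^2+k}2\right\rceil-k-1,\qquad C_k=\{n:n_k\le n<n_{k+1}\},\qquad Q_k^-=P_{n_{k+1}-1}.$$
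Van Zuijlen \cite{Z} for $\xi=1$, and Hendriks and Van Zuijlen \cite{HZ} for $0<\xi\le1$, proved that $Q_k^-$ is the minimum of $P_n$ on the block $C_k$ and that $(Q_k^-)$ increases. Thus $Q_k^-$ is the sharp lower bound for $P_n$ over all $n\ge n_k$. Concerning $\xi>1$ we make two remarks.
\begin{itemize}
\item[i)] The number $Q_k^-$ is still the minimum on $C_k$ if $\xi<\sqrt2$ or $k\ge(\xi^2+1)/2$ (see Section \ref{original}). However, it is shown in \cite{HZ} that monotonicity fails for $\xi=\sqrt2$, $1.1$ and $1.01$. We know of no further results on this question.
\item[ii)] $P_n$ is the coverage probability at $p=1/2$ of the score interval for a binomial proportion. Its oscillation was analysed by Brown, Cai and DasGupta \cite{BCD} with two-term expansions. The differences $Q_k^--Q_{k-1}^-$ can have order $n^{-3/2}$, so that more precision is needed here.
\end{itemize}
The three counterexamples might suggest that monotonicity is lost for every $\xi>1$. This is not so, and the answer depends on the arithmetic of $\xi^2$. Define
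\begin{align*}
\cM&=\{\xi>1: Q_{k-1}^-<Q_k^-\hbox{ for all }k\ge2\},\\
\cE&=\{\xi>1: Q_{k-1}^-<Q_k^-\hbox{ for all sufficiently large }k\},
\end{align*}
so that $\cM\subset\cE$. Throughout, for $\xi>1$ and integers $k$,
\begin{equation}\label{notation}
\alpha=\xi^{-2},\qquad \gamma=\frac{1-\alpha}2,\qquad x_k=\gamma k^2-\lfloor\gamma k^2\rfloor,\qquad d_k=x_{k+1}-x_k.
\end{equation}
Note that $\gamma$ increases from $0$ to $1/2$ as $\xi$ runs through $(1,\infty)$. The first theorem describes the behaviour of the block minima for large $k$.

\begin{thm}\label{thmA}
Let $\xi>1$.
\begin{itemize}
\item[a.] If $\xi^2$ is irrational, the set of $k$ with $Q_k^-<Q_{k-1}^-$ has density $\frac12(1-\xi^{-2})^2$.
\item[b.] If $\xi^2$ is rational, then for all sufficiently large $k$ we have $Q_k^->Q_{k-1}^-$ if $d_k<\xi^{-2}$, and $Q_k^-<Q_{k-1}^-$ if $d_k\ge\xi^{-2}$.
\item[c.] $\xi\in\cE$ if and only if $|d_k|<\xi^{-2}$ for all $k\ge0$. In that case $\xi^2$ is rational.
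\end{itemize}
Moreover, with $h=\lceil\xi^2\rceil$, for all sufficiently large $k$,
\begin{itemize}
\item[d.] $Q_{k+h}^->Q_k^-$, and $\min_{n\ge n_k}P_n=\min\{Q_k^-,\ldots,Q_{k+h-1}^-\}$.
\end{itemize}
\end{thm}

\noindent
Our main result concerns the size of the two sets.

\begin{thm}\label{thmB}
Each of $\cM$ and $\cE$ is an infinite sequence decreasing to $1$. More precisely,
\begin{itemize}
\item[a.] the largest element of $\cM$ is $\sqrt{11/7}$, and the only larger element of $\cE$ is $\sqrt2$;
\item[b.] there are absolute constants $c_1,c_2>0$ such that for all sufficiently small $\delta>0$
$$c_1\frac{\log^3(1/\delta)}{\delta^3}\le\#\{\xi\in\cM:\xi\ge1+\delta\}\le\#\{\xi\in\cE:\xi\ge1+\delta\}\le c_2\frac{\log^3(1/\delta)}{\delta^3}.$$
\end{itemize}
\end{thm}

\noindent
So the $N$-th largest element of either set exceeds $1$ by an amount of exact order $N^{-1/3}\log N$. For $\cM$ we do not have a criterion as explicit as Theorem \ref{thmA}c. Instead we use a necessary and a sufficient condition, in terms of quadratic residues, which differ by a constant factor (Theorem \ref{residues}). These conditions also have the following consequence.

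\begin{cor}\label{corV}
Let $p$ be an odd prime and $\nu(p)$ the least positive quadratic nonresidue modulo $p$. Among the $\xi\in\cM$ for which the reduced fraction $\gamma$ has numerator $p$ there is a largest one, $\xi_p$, and
$$\frac{\nu(p)}{82\,p}\le\frac{1-\xi_p^{-2}}2<\frac{\nu(p)}p.$$
In particular, Vinogradov's hypothesis $\nu(p)=p^{o(1)}$ is equivalent to $\xi_p=1+p^{-1+o(1)}$.
\end{cor}

\section{Preliminaries}

Write $P_n(k)=\P\{|S_n|\le k\}$, and let $\Phi$ be the standard normal distribution function. We need an asymptotic and an explicit tool for comparing these probabilities. The first is a case of the classical expansion for lattice distributions \cite{E}. Such expansions were applied to another binomial monotonicity problem by Janson \cite{J}.

\begin{lem}\label{edgeworth}
Let $n,u\ge1$ be integers with $n+u$ odd, and let $y=u/\sqrt n$. Then, uniformly in $u$,
$$P_n(u-1)=2\Phi(y)-1+\frac{(y^3-y)\Phi'(y)}{6n}+O(n^{-2}).$$
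\end{lem}

\begin{proof}
By Fourier inversion,
$$P_n(u-1)=\frac2\pi\int_0^{\pi/2}\cos^n\theta\,\frac{\sin u\theta}{\sin\theta}\,d\theta.$$
Substitute $\theta=v/\sqrt n$. The range $v>n^{1/8}$ is negligible, since $\cos\theta\le e^{-\theta^2/2}$. In the remaining range
$$\frac{\theta\cos^n\theta}{\sin\theta}=e^{-v^2/2}\Big(1+\frac{2v^2-v^4}{12n}+O\Big(\frac{v^4+v^8}{n^2}\Big)\Big).$$
It remains to note that $\frac2\pi\int_0^\infty e^{-v^2/2}v^j\sin(yv)\,dv$ equals $2\Phi(y)-1$, $2y\Phi'(y)$ and $2(3y-y^3)\Phi'(y)$ for $j=-1$, $1$ and $3$ respectively.
\end{proof}

\begin{rem}\label{identities}
Let $n\ge k\ge2$ with $n+k$ even, and write $p_N=\P\{S_N=k\}$. The following identities are taken from \cite[Section 2]{HZ}. For $\ell\ge0$ and $N=n+2,n+4,\ldots$,
$$P_{n+1+2\ell}(k-1)-P_n(k-2)=p_n-\sum_{i=1}^\ell\frac k{n+2i}\,p_{n+2i},\qquad
\frac{p_{N-2}}{p_N}=1-\frac{k^2-N}{N(N-1)}.$$
\end{rem}

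In \cite{HZ} they are used for $n\ge k^2-2$, where $p_N$ does not increase. We need the opposite range.

\begin{thm}\label{ascent}
Suppose $k\ge2$, $k\le n\le k^2-2$, $n+k$ is even and $\beta:=3-(k^2-2)/n>0$. If $\ell\ge0$ is an integer with
\begin{equation}\label{cond}
k\ell\le\Big(n+\frac\beta2\Big)\Big(1+\frac\beta{2k}\Big),
\end{equation}
then $P_n(k-2)<P_{n+1+2\ell}(k-1)$.
\end{thm}

\begin{proof}
We have $k^2-n-2=(2-\beta)n\in[0,2n)$. Hence for $N\ge n+2$
$$\frac{p_{N-2}}{p_N}\ge1-\frac{(2-\beta)n}{N(N-2)}>0.$$
The sum of $1/(N(N-2))$ over $N=n+2,n+4,\ldots,n+2i$ is $i/(n(n+2i))$, so that
$$\frac{p_n}{p_{n+2i}}\ge1-\frac{(2-\beta)i}{n+2i}=\frac{n+\beta i}{n+2i}.$$
By convexity and (\ref{cond}),
\begin{align*}
\sum_{i=1}^\ell\frac k{n+2i}\frac{p_{n+2i}}{p_n}&\le\sum_{i=1}^\ell\frac k{n+\beta i}\le\int_{1/2}^{\ell+1/2}\frac{k\,dv}{n+\beta v}\\
&=\frac k\beta\log\Big(1+\frac{\beta\ell}{n+\beta/2}\Big)\le\frac k\beta\log\Big(1+\frac\beta k+\frac{\beta^2}{2k^2}\Big)<1.
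\end{align*}
The claim follows from Remark \ref{identities}.
\end{proof}

\section{The original problem}\label{original}

Let $\xi>1$. In this section implied constants may depend on $\xi$. In the notation (\ref{notation}),
$$N_k:=n_k-1=k^2-2-2\lfloor\gamma k^2\rfloor=\alpha k^2-2(1-x_k).$$
This is the largest integer below $\alpha k^2$ with the parity of $k$. If $k\ge1+\xi^2/2$, then $N_k\ge\alpha(k-2)^2$, and therefore
\begin{equation}\label{Q}
Q_{k-1}^-=P_{N_k}(k-2).
\end{equation}
For $\xi\le\sqrt2$ this covers all $k\ge2$.

Next let $k\ge(\xi^2+1)/2$ and $n\in C_k$. Then $k-1\le\xi\sqrt n<k+1$, and $\xi\sqrt n\ge k$ if $n+k$ is even. So $P_n=P_n(k)$ on $C_k$, and by \cite[Corollary 4]{HZ} the minimum is attained at the last point of the block. For $\xi<\sqrt2$ the only other block is $C_1=\{0,1,2\}$, with probabilities $1,1,\frac12$. This justifies remark i) of the Introduction.

\begin{lem}\label{difference}
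As $k\to\infty$,
$$\frac{Q_k^--Q_{k-1}^-}{2\xi^3\Phi'(\xi)}=\frac{\alpha-d_k}{k^2}\big(1+O(k^{-1})\big)-\frac{2(1-x_{k+1})+(\xi^2-1)/6}{k^3}+O(k^{-4}).$$
\end{lem}

\begin{proof}
We apply Lemma \ref{edgeworth} to (\ref{Q}), with
$$y_k=\frac{k-1}{\sqrt{N_k}}=\xi\Big(1-\frac1k\Big)+\xi^3(1-x_k)\frac{k-1}{k^3}+O(k^{-4}).$$
Subtraction gives
$$y_{k+1}-y_k=\xi^3\big[(\alpha-d_k)(k^{-2}-k^{-3})-2(1-x_{k+1})k^{-3}\big]+O(k^{-4}).$$
The leading terms in Lemma \ref{edgeworth} contribute $(2\Phi'(\xi)+O(k^{-1}))(y_{k+1}-y_k)$ to $Q_k^--Q_{k-1}^-$. Since $y_{k+1}-y_k=O(k^{-2})$ and $1/N_{k+1}-1/N_k=-2\xi^2k^{-3}+O(k^{-4})$, the correction terms contribute $-\frac13\xi^3(\xi^2-1)\Phi'(\xi)k^{-3}+O(k^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Suppose $\gamma$ is irrational. For integers $(u,v)\ne(0,0)$ the polynomial $\gamma(uk^2+v(k+1)^2)$ has an irrational coefficient of $k^2$ or of $k$. By Weyl's theorem, $(x_k,x_{k+1})$ is equidistributed in the unit square. By Lemma \ref{difference}, $Q_k^--Q_{k-1}^-$ has the sign of $\alpha-d_k$ unless $\alpha-d_k=O(1/k)$, and the latter happens on a set of density zero. The triangle $\{(x,x'):x'-x>\alpha\}$ in the square has area $(1-\alpha)^2/2$. This proves a, and shows that both conditions in c fail for irrational $\gamma$.

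If $\gamma$ is rational, then $(d_k)$ is periodic, and b follows from Lemma \ref{difference}. In the case $d_k=\alpha$ the sign is decided by the term of order $k^{-3}$, which is negative. Since $d_{-k-1}=-d_k$, the set of values of $(d_k)$ is symmetric, and c follows from b.

Finally, summation of Lemma \ref{difference} gives
$$Q_{k+h}^--Q_k^-=2\xi^3\Phi'(\xi)\,(h\alpha-x_{k+h+1}+x_{k+1})\,k^{-2}+O(k^{-3}).$$
If $\xi^2$ is not an integer, then $h\alpha>1$. If it is, then $h\alpha=1$ and $\sup_kx_k<1$. In both cases the factor in parentheses is bounded below by a positive constant, which proves d.
\end{proof}

For membership of $\cM$ we need a statement without unspecified constants.

\begin{cor}\label{explicit}
Let $\gamma\le1/5$. Then $Q_{k-1}^-<Q_k^-$ in each of the following cases:
\begin{itemize}
\item[a.] $k\ge4$ and $k(\alpha-d_k)\ge2$;
\item[b.] $k\ge2$ and $\gamma(k+1)^2<1$.
\end{itemize}
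\end{cor}

\begin{proof}
We apply Theorem \ref{ascent} with $n=N_k$ and $\ell=(N_{k+1}-N_k-1)/2=\alpha k-\gamma+d_k$. In case a we have $n\ge\alpha k^2-2\ge(k^2-2)/2$, so $\beta\ge1$. Since $n\beta=3n+2-k^2$, the right hand side of (\ref{cond}) is at least
$$n+\frac12+\frac{3n+2-k^2}{2k}\ge\alpha k^2+(\alpha-\gamma)k-\frac32-\frac2k\ge\alpha k^2+(d_k-\gamma)k=k\ell.$$
In case b we have $n=k^2-2$, $\beta=2$ and $\ell=k$. Then (\ref{cond}) reads $k^2\le(k^2-1)(1+1/k)$, which holds for $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}a]
The values $\xi=\sqrt2$ and $\xi=\sqrt{11/7}$ correspond to $\gamma=1/4$ and $\gamma=2/11$. For $\gamma=1/4$ we have $|d_k|=1/4<\alpha$, so $\sqrt2\in\cE$. As $Q_1^-=P_0=1$, we have $\sqrt2\notin\cM$.

For $\gamma=2/11$ let $r_k=11x_k$ be the least nonnegative residue of $2k^2$ modulo $11$:
$$\begin{array}{c|ccccccccccc}
k\bmod11&0&1&2&3&4&5&6&7&8&9&10\\ \hline
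r_k&0&2&8&7&10&6&6&10&7&8&2\\
11(\alpha-d_k)&5&1&8&4&11&7&3&10&6&13&9
\end{array}$$
Corollary \ref{explicit}a applies to all $k\ge2$ except $k=2,3,6,12$. For these four values $(n,\ell)$ is $(2,1)$, $(5,2)$, $(22,4)$, $(90,8)$. The left hand side of (\ref{cond}) is $2$, $6$, $24$, $96$, and the right hand side exceeds $4$, $7$, $25$, $96.08$ respectively. Hence $\sqrt{11/7}\in\cM$.

By Theorem \ref{thmA}c it remains to find, for every $\gamma\in(2/11,1/2)$ other than $1/4$, an index $k$ with $|d_k|\ge1-2\gamma$. The following table does this on six intervals.
$$\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
\gamma&[\frac15,\frac14)&[\frac{13}{49},\frac3{11})&[\frac3{11},\frac7{25})&[\frac7{25},\frac27)&[\frac27,\frac13)&[\frac13,\frac12)\\ \hline
k&1&6&4&4&2&0\\
|d_k|&3\gamma&4-13\gamma&9\gamma-2&3-9\gamma&5\gamma-1&\gamma
\end{array}$$

If $1/4<\gamma<13/49$, write $4\gamma=1+\theta$ with $0<\theta<3/49$. Let $k$ be the least odd positive integer with $\theta k^2\ge3$. Then $k\ge9$ and $\theta<3/(k-2)^2$, which gives $\theta(k-1)^2<4$, $\theta k^2<7$ and $\theta(2k-3)<1$. Thus $4x_{k-1}=\theta(k-1)^2$ and $4x_k=\theta k^2-3$, so that
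$$4|d_{k-1}|=3-\theta(2k-1)>2-2\theta=4\alpha.$$

If $2/11<\gamma<1/5$, write $11\gamma=2+\theta$ with $0<\theta<1/5$, and keep the residues $r_k$ tabulated above. Suppose that $0<r_k-r_{k+1}\le4$ and
$$\theta\in J_k:=\Big[\frac{11-r_k}{k^2},\frac{11-r_{k+1}}{(k+1)^2}\Big).$$
Then $11d_k=11-r_k+r_{k+1}+\theta(2k+1)>7>11\alpha$. The intervals $J_4=[\frac1{16},\frac15)$, $J_7=[\frac1{49},\frac1{16})$, $J_{13}=[\frac3{169},\frac1{49})$ and $J_k=[k^{-2},5(k+1)^{-2})$ for $k=15,26,37,\ldots$ cover $(0,\frac15)$, because $5/256>3/169$ and $5k^2>(k+12)^2$ for $k\ge15$.
\end{proof}

\section{The number of thresholds}

For coprime positive integers $a$ and $m$ define
$$t(a,m)=\min\{t\ge1: mt\hbox{ is congruent to a square modulo }a\}.$$
It depends only on $a$ and on $m$ modulo $a$, and $t(a,m)\le a$.

\begin{thm}\label{residues}
Let $\gamma=a/m\in(0,1/2)$ be in lowest terms.
\begin{itemize}
\item[a.] If $m\,t(a,m)\le a^2$, then $\xi\notin\cE$.
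\item[b.] If $m\,t(a,m)>9a^2$, then $\xi\in\cE$.
\item[c.] If $m\,t(a,m)>81a^2$, then $\xi\in\cM$.
\end{itemize}
\end{thm}

\begin{proof}
For a, multiply $t(a,m)$ by a suitable power of $4$ to obtain $t$ with $a^2/4<mt\le a^2$ and $mt\equiv b^2\pmod a$. Replacing $b$ by an integer congruent to $\pm b$, we may assume $a\le b\le3a/2$. Then
$$r=\frac{b^2-mt}a\ge0\quad\hbox{and}\quad s=\frac{mt-(b-a)^2}a>0$$
are integers with $r+s=2b-a\le2a<m$. Choose $k\ge0$ with $ak\equiv-b\pmod m$. Then $ak^2\equiv r$ and $a(k+1)^2\equiv-s$ modulo $m$. So $d_k=1-(r+s)/m\ge\alpha$, and $\xi\notin\cE$.

For b and c, take any $k\ge0$ and consider the integers $r=mx_k\ge0$, $s=m(1-x_{k+1})\ge1$ and $j=r+s$. We have
\begin{equation}\label{j}
\alpha-d_k=\frac{j-2a}m,\qquad m\mid 2ak+a+j.
\end{equation}
Hence $(a+j)^2\equiv4a^2k^2\equiv4ar\pmod m$. The number $(a+j)^2-4ar=(j-a)^2+4as$ is therefore a positive multiple of $m$, and it is a square modulo $a$. It follows that
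$$(a+j)^2\ge m\,t(a,m).$$
In case b this gives $j>2a$, so $d_k<\alpha$ for all $k\ge0$, and Theorem \ref{thmA}b applies. In case c it gives $j>8a$, and by (\ref{j})
$$k(\alpha-d_k)\ge\frac{k(j-2a)}{(2k+1)a+j}\ge\frac{6k}{2k+9}\ge2\qquad\hbox{for }k\ge9.$$
Also $\gamma<1/81$, because $t(a,m)\le a$. So Corollary \ref{explicit}a covers $k\ge9$, and Corollary \ref{explicit}b covers $2\le k\le8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corV}]
We have $t(p,m)=1$ if $m$ is a quadratic residue modulo $p$, and $t(p,m)=\nu(p)$ otherwise. So by Theorem \ref{residues}a, $\xi\in\cM$ implies $m>p^2/\nu(p)$. Conversely, there is a nonresidue $m$ with
$$81p^2/\nu(p)<m\le81p^2/\nu(p)+p\le82p^2/\nu(p),$$
and Theorem \ref{residues}c applies to it. The last claim holds because $\gamma/(\xi-1)$ lies between positive constants for $1<\xi\le\sqrt2$.
\end{proof}

From now on $p$ denotes a prime, $\omega(a)$ is the number of distinct prime factors of $a$, $\varphi$ is Euler's function, and implied constants are absolute. Put
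$$f(a)=2^{\omega(a)}\frac a{\varphi(a)},\qquad \rho(a,T)=\frac{\#\{m\bmod a:(m,a)=1,\ t(a,m)>T\}}{\varphi(a)}.$$
One expects $t(a,m)$ to be of size about $2^{\omega(a)}$, and this is the source of the logarithms in Theorem \ref{thmB}. Lemma \ref{main lemma} in the Appendix bounds the frequency of larger values: there is an absolute constant $T_0$ such that for $A\ge T\ge T_0$
\begin{equation}\label{tail}
\sum_{a\le A}\rho(a,T)\ll\sum_{a\le2A}\min\big\{1,(f(a)/T)^{5/2}\big\}+\frac{A\log^3A}{T^{2.1}}.
\end{equation}
What matters is that both exponents of $T$ exceed $2$.

\begin{proof}[Proof of Theorem \ref{thmB}b]
The condition $\xi\ge1+\delta$ means $\gamma\ge1/X$, where $X\sim1/\delta$ as $\delta\downarrow0$. By Theorem \ref{thmA}c we have to count reduced fractions $\gamma=a/m$ with $2a<m\le aX$.

\emph{Lower bound.} Let $a$ be odd and squarefree, and put $g(a)=\prod_{p\mid a}2p/(p+1)$. For fixed $t$, the proportion of reduced residues $m$ for which $mt$ is a square modulo $a$ is $2^{\omega((a,t))-\omega(a)}$. The sum of these proportions over $t\le T$ is at most $2^{-\omega(a)}\sum_{d\mid a}T/d=T/g(a)$. Hence $\rho(a,g(a)/2)\ge1/2$.

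Let $Y=X/324$ and suppose $a\le Yg(a)$. There are $\gg X\varphi(a)$ integers $m\in(aX/2,aX]$, coprime to $a$, with $t(a,m)>g(a)/2$. Each of them satisfies $m\,t(a,m)>81a^2$, and so gives an element of $\cM$. We take $a=bp$, where $b\le Y^{1/3}$ is odd and squarefree, $U/2<p\le U$ and $U=Yg(b)/b$. Then $a\le Yg(a)$. Since $Y^{2/3}\le U\le Y$, we have $p>b$, so these $a$ are distinct. The number of elements obtained is
$$\gg X\sum_b\varphi(b)\frac{U^2}{\log Y}=\frac{XY^2}{\log Y}\sum_b\frac{\varphi(b)g(b)^2}{b^2}\gg X^3\log^3X.$$
Indeed, the last summand is multiplicative with value $4/p+O(p^{-2})$ at $p$, so that the sum has order $\log^4Y$ by the standard mean value theorem \cite[Chapter 1]{IK}.

\emph{Upper bound.} If $\xi\in\cE$ and $m\le aX$, then $t(a,m)>a/X$ by Theorem \ref{residues}a. So the count is at most $2X\sum_aa\,\rho(a,a/X)$. In this sum the terms with $a\le2T_0X$ contribute $O(X^2)$. We cover the others by the ranges $XT<a\le2XT$, where $T\ge T_0$ runs through powers of $2$, and apply (\ref{tail}) with $A=2XT$. The last term in (\ref{tail}) contributes
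$$\ll X^2\sum_TT^{-0.1}\log^3(2XT)\ll X^2\log^3X.$$
It remains to prove the same bound for
$$W=\sum_TXT\sum_{a\le4XT}\min\big\{1,(f(a)/T)^{5/2}\big\}.$$
Write $(a/\varphi(a))^3=\sum_{d\mid a}\psi(d)$. Here $\psi$ is multiplicative and supported on squarefree numbers, with $0\le\psi(p)\le14/p$. Putting $a=dn$, we see that the inner sum in $W$ is at most
$$\sum_{d\le4XT}\psi(d)8^{\omega(d)}\sum_{n\le4XT/d}\min\big\{1,(2^{\omega(n)}/T)^{5/2}\big\}.$$
The Hardy--Ramanujan inequality \cite{HR} states that, with an absolute constant $C$,
$$\#\{n\le y:\omega(n)=r\}\ll\frac y{\log y}\,\frac{(\log\log y+C)^{r-1}}{(r-1)!}\qquad(y\ge2,\ r\ge1).$$
For $y=4XT/d\ge2$ we have $y/\log y\ll XT/(\sqrt d\log X)$. The last quantity is $\gg1$ for all $d\le4XT$, so that $n=1$ can be counted with $r=1$. Since $\sum_d\psi(d)8^{\omega(d)}d^{-1/2}$ converges,
$$W\ll\frac{X^2}{\log X}\sum_T\sum_{r\ge1}\frac{(\log\log4XT+C)^{r-1}}{(r-1)!}\,T^2\min\big\{1,(2^r/T)^{5/2}\big\}.$$
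We have $\sum_TT^2\min\{1,(2^r/T)^{5/2}\}\ll4^r$. So the part $T\le X$ of the double sum is $\ll\exp(4\log\log4X^2)\ll\log^4X$. The part $T>X$ is $\ll\sum_TT^{-1/2}\log^6T\ll1$. This proves b, and with it the first sentence of Theorem \ref{thmB}.
\end{proof}

\section{Examples}

In case $\xi=\sqrt{11/7}$ the first blocks are $C_1=[0,2]$, $C_2=[3,5]$ and $C_3=[6,10]$. Theorem \ref{thmB}a gives the sharp bounds
$$P_n\ge\frac12\quad(n\ge0),\qquad P_n\ge\frac58\quad(n\ge3),\qquad P_n\ge\frac{21}{32}\quad(n\ge6).$$

\noindent
In case $\xi=\sqrt{m/(m-2)}$ with an integer $m$, we have $\gamma=1/m$. By Theorem \ref{residues}, $\xi\in\cE$ for $m\ge10$ and $\xi\in\cM$ for $m\ge82$.

\medskip\noindent
The three counterexamples of \cite{HZ} are of two kinds. For $\xi=\sqrt2$ the descent $Q_4^-<Q_3^-$ is one of only finitely many. For $\xi=1.1$ and $\xi=1.01$ we find, respectively,
$$d_{22}=\frac{219}{242}>\frac{200}{242}=\alpha,\qquad d_{202}=\frac{20199}{20402}>\frac{20000}{20402}=\alpha.$$
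These descents therefore recur for all large $k\equiv22\pmod{242}$ and all large $k\equiv202\pmod{20402}$.

\medskip\noindent
In case $\xi=2$ we have $\alpha=\frac14$, and $d_k$ runs periodically through $\frac38,\frac18,-\frac18,-\frac38$. For large $k$ there is a descent exactly when $4\mid k$.

\medskip\noindent
In case $\xi=\sqrt3$ we have $\alpha=\frac13$, and $d_k$ runs through $\frac13,0,-\frac13$. For large $k$ there is a descent exactly when $3\mid k$. Here $d_k=\alpha$, and the descent has order $k^{-3}$ only.

\section*{Appendix}

It remains to prove (\ref{tail}). A related quantity, the least squarefree reduced quadratic residue greater than $1$ to a composite modulus, is studied by Soundararajan and Vargas \cite{SV}. We need all cosets of the squares, on average over the modulus. The use of the large sieve in Step 1 below follows Linnik's treatment of the least nonresidue \cite[Chapter 7]{IK}.

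We use the following known facts. For (A)--(C) see \cite[Chapters 12, 7 and 6]{IK}.
\begin{itemize}
\item[(A)] (Burgess) For a primitive character $\chi$ modulo $q>1$ and $\kappa>0$, we have $\sum_{t\le y}\chi(t)\ll_\kappa y^{1/2}q^{3/16+\kappa}$.
\item[(B)] (Large sieve) The sum of $|\sum_{n\le N}c_n\chi(n)|^2$ over the primitive characters of conductor at most $Q$ is at most $(N+Q^2)\sum|c_n|^2$.
\item[(C)] (Selberg) For $y\ge2$ there are real numbers $\lambda_d$, $d\le y^{1/4}$, with $\lambda_1=1$ and $|\lambda_d|\le1$, such that $w(n)=(\sum_{d\mid n}\lambda_d)^2$ satisfies $\sum_{n\le y}w(n)\ll y/\log y$.
\item[(D)] (Bonami \cite{B}) For real $c_I$, we have $\mathbb E(\sum_Ic_I\prod_{i\in I}\epsilon_i)^6\le(\sum_I5^{|I|}c_I^2)^3$.
\item[(E)] For a real nonprincipal character $\chi$ modulo $q$ and $y\ge2$, we have $\sum_{p\le y}\chi(p)/p\le\log\log q+O(1)$. Indeed, the sum is $\log L(1+1/\log y,\chi)+O(1)$, and $L(\sigma,\chi)\ll\log q$ for $\sigma\ge1$.
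\end{itemize}
Below, $o(1)$ refers to $T\to\infty$. By the divisor bound, for $s=4$ and $s=6$,
\begin{equation}\label{tuples}
\#\{(t_1,\ldots,t_s):1\le t_i\le T,\ t_1\cdots t_s\hbox{ is a square}\}\le T^{s/2+o(1)}.
\end{equation}
Fix $\eta=1/200$ and put $z=T^{30}$. Call a set $\cU$ of squarefree integers in $[1,T]$ \emph{degenerate} if $|\cU|\le T^\eta$ and some four or six distinct elements of $\cU$ have a square product.

\begin{lem}\label{sixth}
If $\cU$ is not degenerate and $y\ge z$, then
$$\sum_{z<p\le y}\Big(\sum_{t\in\cU}\leg tp\Big)^6\ll|\cU|^{7/2}\frac y{\log y}.$$
\end{lem}

\begin{proof}
We may assume $\cU\ne\emptyset$. Let $R\ge1$ be the number of sextuples in $\cU^6$ with square product. If $|\cU|>T^\eta$, then (D), with signs indexed by the primes, gives
$$R\le\Big(\sum_{t\in\cU}5^{\omega(t)}\Big)^3\le T^{o(1)}|\cU|^3\ll|\cU|^{7/2}.$$
Suppose $|\cU|\le T^\eta$. In a sextuple with square product, the elements of odd multiplicity are even in number and have a square product. There cannot be two of them, as they are squarefree, nor four or six. So $R\le15|\cU|^3$.

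With the weights (C) and the Kronecker symbol, the sum in the lemma is at most
$$T^6y^{1/4}+\sum_{n\le y}w(n)\Big(\sum_{t\in\cU}\leg{4t}n\Big)^6.$$
Expand the sixth power. The sextuples with square product contribute $\ll Ry/\log y$. If the product $u$ is not a square, then $n\mapsto\leg{4u}n$ is a nonprincipal character modulo $4u$. Expanding $w(n)$, we see that such a sextuple contributes $O(y^{1/2}T^6)$. Together these give $O(T^{12}y^{1/2})=O(y^{0.9})$.
\end{proof}

\begin{lem}\label{main lemma}
There is an absolute constant $T_0$ such that (\ref{tail}) holds for $A\ge T\ge T_0$.
\end{lem}

\begin{proof}
Give each pair $(a,m)$, with $a\le A$ and $m$ a reduced residue modulo $a$, the weight $1/\varphi(a)$. We must bound the total weight of the pairs with $t(a,m)>T$. Write $a=bc$, where the prime factors of $b$ are at most $z$ and those of $c$ exceed $z$. The plan is to show that the condition modulo $b$ leaves many candidates $t\le T$, and that each prime factor of $c$ usually removes about half of the remaining ones.

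\medskip\noindent
\emph{Step 1: exceptional moduli.} Call a real primitive character $\chi$ of conductor $q>1$ \emph{bad} if $|\sum_{t\le y}\chi(t)|>T^{1-\eta}$ for some $y\le T$. Then $|\sum_{t\le y}\chi(t)|>T^{1-\eta}/2$ for one of the $O(T^\eta)$ multiples $y\le T$ of $\lfloor T^{1-\eta}/2\rfloor$.

By (A), no character with $q\le T^{5/2}$ is bad. By (B), applied to $(\sum_{t\le y}\chi(t))^{20}$, at most $T^{41\eta+o(1)}$ characters with $q\le T^{10}$ are bad. Now let $D<q\le2D$ with $D\ge T^{10}$. Then $\chi=\leg\Delta\cdot$ with $|\Delta|=q$. For a nonsquare $u\ge1$, the function $\Delta\mapsto\leg\Delta u$ has period $4u$ and mean zero. So by (\ref{tuples})
$$\sum_{|\Delta|\le2D}\Big(\sum_{t\le y}\leg\Delta t\Big)^6\ll DT^{3+o(1)}+T^{12},$$
and this range contains at most $DT^{-3+7\eta+o(1)}$ bad characters. Altogether, the sum of $1/q$ over the bad characters with $q\le A$ is $\ll T^{-2.2}\log A$.

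Call $a$ \emph{exceptional} if it is divisible by the conductor of a bad character, or $c$ is not squarefree, or $2^{\omega(b)}>T^{\eta/8}$. The second case occurs for $\ll A/z$ values $a\le A$. With $L=2^{24/\eta}$, the number of values in the third case is at most
$$T^{-3}\sum_{a\le A}L^{\omega(b)}\le AT^{-3}\prod_{p\le z}(1+L/p)\le AT^{-3+o(1)}.$$
So there are $\ll AT^{-2.2}\log A$ exceptional $a\le A$, and we discard them.

\medskip\noindent
\emph{Step 2: the small primes.} Let $\cT_0$ be the set of squarefree $t\le T$, coprime to $b$, for which $mt$ is a square modulo $b$. If $K\le2^{\omega(b)+1}$ is the number of real characters $\chi$ modulo $b$, then
$$K|\cT_0|=\sum_\chi\chi(m)\sum_{e\le\sqrt T}\mu(e)\chi(e^2)\sum_{t\le T/e^2}\chi(t).$$
The principal character contributes at least $6\pi^{-2}T\varphi(b)/b-O(2^{\omega(b)}\sqrt T)$. Any other $\chi$ is induced by a primitive character which is not bad. By M\"obius inversion over the divisors of $b$, its innermost sum is at most $2^{\omega(b)}\min\{T^{1-\eta},T/e^2\}$ in absolute value, so it contributes $O(2^{\omega(b)}T^{1-\eta/2})$. The total error is $O(T^{1-\eta/4})$, whereas $T\varphi(b)/b\ge T2^{-\omega(b)}\ge T^{1-\eta/8}$. Hence, for every $m$,
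$$|\cT_0|\ge\frac T{4f(b)}.$$

\medskip\noindent
\emph{Step 3: the large primes.} Fix $b$ and $h=\omega(c)$, and put $\Lambda=T/(2^hf(b))$. Note that $f(a)/T\ge1/\Lambda$. If $\Lambda<1$, the minimum in (\ref{tail}) equals $1$, and the bound $\rho(a,T)\le1$ suffices. So let $\Lambda\ge1$; in particular $h\le\log_2T$.

Write $c=p_1\cdots p_h$ in any order. For a uniformly chosen reduced residue $m$, the signs $\sigma_j=\leg m{p_j}$ are independent Rademacher variables, independent of $m$ modulo $b$. Put
$$\cT_j=\Big\{t\in\cT_{j-1}:\leg t{p_j}=\sigma_j\Big\},\quad\hbox{so that}\quad 2|\cT_j|=|\cT_{j-1}|+\sigma_j\sum_{t\in\cT_{j-1}}\leg t{p_j}.$$
With $i=h+1-j$, call step $j$ \emph{unbalanced} if the last sum exceeds $|\cT_{j-1}|/(4i^2)$ in absolute value. If $t(a,m)>T$, then $\cT_h=\emptyset$, so some step is unbalanced. Since $\prod_{i\ge1}(1-1/(4i^2))>1/2$, the first such step $j$ satisfies
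\begin{equation}\label{size}
|\cT_{j-1}|\ge\frac{2^{-j}T}{4f(b)}=\frac{2^i\Lambda}8.
\end{equation}
The pairs $(a,m)$ for which this set $\cT_{j-1}$ is degenerate for some ordering are left to Step 4. We count the other pairs by summing over ordered tuples $(p_1,\ldots,p_h)$ and dividing by $h!$.

Fix $j$, the class of $m$ modulo $b$, all the signs, and the primes $p_l$ with $l\ne j$. This determines $\cT_{j-1}$. The prime $p_j$ lies in $(z,y]$, where $y=A/(b\prod_{l\ne j}p_l)$, and we may assume $y>z$. By Markov's inequality, Lemma \ref{sixth} and (\ref{size}), the number of choices of $p_j$ to be counted is
$$\ll i^{12}(2^i\Lambda)^{-5/2}\,y/\log y.$$
As $h\le\log_2T$, the interval $(y,2y]$ contains $\gg y/\log y$ primes different from the fixed $p_l$, so we may replace $y/\log y$ by their number. Now sum over the $p_l$, average over the signs and over $m$ modulo $b$, sum over $j$, and divide by $h!$. Since $\sum_ii^{12}2^{-5i/2}$ converges, the resulting weight is
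$$\ll\Lambda^{-5/2}\,\#\{c'\le2A/b: c'\hbox{ is a product of $h$ distinct primes}>z\}.$$
For each such $c'$ we have $\Lambda^{-5/2}\le\min\{1,(f(bc')/T)^{5/2}\}$. Summation over $b$ and $h$ gives the first term on the right of (\ref{tail}).

\medskip\noindent
\emph{Step 4: degenerate sets.} Suppose that the set in (\ref{size}) is degenerate, and put $a_2=p_1\cdots p_{j-1}$ and $a_1=a/a_2$. We have $|\cT_{j-1}|\le T^\eta$, $\Lambda\ge1$, $\omega(a_1)=\omega(b)+i$ and $f(b)\le4^{\omega(b)}\le T^{\eta/4}$. So for large $T$, (\ref{size}) yields
\begin{equation}\label{split}
2^{\omega(a_1)}\le T^{2\eta},\qquad 2^{\omega(a_2)}\ge T^{1-2\eta}.
\end{equation}
Moreover, for $s=4$ or $s=6$ there are distinct squarefree $t_1,\ldots,t_s\le T$ with square product such that $\leg{mt_l}p=1$ for all $l$ and all $p\mid a_2$.

Fix $s$ and such a tuple, and write $t_J=\prod_{l\in J}t_l$. For $p>z$, the proportion of reduced residues $m$ modulo $p$ with $\leg{mt_l}p=1$ for all $l<s$ is
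$$\pi_p=2^{1-s}\sum_{\substack{J\subset\{1,\ldots,s-1\}\\|J|\ \mathrm{even}}}\leg{t_J}p.$$
If $J\ne\emptyset$, then $J$ or its complement in $\{1,\ldots,s\}$ has two elements, so $t_J$ is not a square. By (E), and since $\sum_{p\le z}1/p\ll\log\log T$,
$$\sum_{z<p\le A}\frac{\pi_p}p\le2^{1-s}\log\log A+O(\log\log T).$$
The weight of the pairs belonging to our tuple is at most the sum of $\prod_{p\mid a_2}\pi_p$ over all $a_1,a_2$ satisfying (\ref{split}) and $a_1a_2\le A$, with $a_2$ a product of distinct primes $>z$. Following Rankin's method, we multiply each term by
$$\frac A{a_1a_2}\cdot\frac{T^{2\eta}}{2^{\omega(a_1)}}\cdot\Big(\frac{2^{\omega(a_2)}}{T^{1-2\eta}}\Big)^{s+1/4}\ge1$$
and bound the sums over $a_1$ and $a_2$ by Euler products. These are
$$\prod_{p\le A}\Big(1+\frac1{2(p-1)}\Big)\ll(\log A)^{1/2},\qquad\prod_{z<p\le A}\Big(1+\frac{2^{s+1/4}\pi_p}p\Big)\le T^{o(1)}(\log A)^{2^{5/4}}.$$
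Summing over the tuples by means of (\ref{tuples}), we obtain a total weight of at most
$$A\,T^{s/2+2\eta-(1-2\eta)(s+1/4)+o(1)}\,(\log A)^{1/2+2^{5/4}}.$$
The exponent of $T$ is $-2.1975+o(1)$ for $s=4$ and $-3.1775+o(1)$ for $s=6$, and $1/2+2^{5/4}<3$. This is covered by the last term in (\ref{tail}).
\end{proof}

\end{document}
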